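\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cU}{\mathcal U}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sP}{\mathsf P}
\newcommand{\sE}{\mathsf E}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Track}{\mathrm{Track}}

\title{Tight Query Complexity, up to Logarithms, of Sampling Two-Component Location Mixtures with Polylogarithmic Condition Number}
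\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of value and gradient queries needed to sample from a mixture of two translates of an unknown smooth, strongly log-concave density on $\R^d$. Suppose the condition number $\kappa$, the logarithm of the mode displacement and the logarithm of the inverse smallest weight are bounded by $\log^a d$ for a fixed $a>2$. We prove that, at fixed total variation accuracy and without a warm start, the minimax query complexity is $\sqrt d$ up to polylogarithmic factors. The lower bound $\Omega(\sqrt{d/\log d})$ holds for all randomized algorithms with exact oracles. It uses $\kappa=O(\log^2 d)$ and one component of inverse-polynomial weight. It also shows that the temperature ladder of simulated tempering cannot be avoided: on a suitable random log-concave input, any sampler that is accurate on this class and makes at most $d^{10}$ queries is likely to visit each rung of a ladder with ratio $1+O(\sqrt{\log d/d})$ spanning a fixed range of temperatures. The matching algorithm follows minimizers of linearly tilted potentials.
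\end{abstract}

\section{Introduction}\label{sec:intro}

Location mixtures are the standard test case in the theory of multimodal sampling. Their densities have the form
\begin{equation}\label{eq:target}
\pi(x)\propto e^{-U(x)},\qquad U(x)=-\log\sum_{j=1}^K w_je^{-f(x-\mu_j)}+\text{constant},
\end{equation}
where the weights $w_j>0$ sum to one, $f\in C^2(\R^d)$ satisfies $mI_d\preceq\nabla^2f\preceq LI_d$, and $\min f=f(0)=0$. We write $\kappa=L/m$, $D=\max_j\|\mu_j\|$ and $\wmin=\min_jw_j$. An algorithm may query $U$ and $\nabla U$ at adaptively chosen points. It is not told $f$, the centers, the weights or the additive constant.

Simulated tempering~\cite{MP} samples such targets in polynomial time~\cite{WSH,GLR,GBZ}. Zhou~\cite{Zhou} proved that, with random-walk Metropolis moves and a warm start, it reaches accuracy $\epsilon$ in total variation (TV) distance in about $d^2\kappa^3\wmin^{-2}\log^2(LD)\log\epsilon^{-1}$ steps. The inverse temperatures have ratio $1+1/(\kappa\sqrt d)$. Corollary~5.3 of that paper shows that ratio $1+O(\sqrt{\log d/d})$ is necessary for this Markov chain to mix in polynomial time; see also~\cite{ARR}.

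That necessary condition comes from the rejection of large temperature moves, so it does not constrain other algorithms. Moreover, $\sqrt d$ is no longer a barrier for a single component. One can sample it with $\widetilde O(\kappa d^{1/5})$ queries~\cite{CCLZ}, and with $d^{o(1)}$ queries when $\kappa=2$ and $\epsilon=1/10$~\cite{OAI}. In this work we ask whether the $\sqrt d$ rungs of the ladder are a cost of the algorithm or a cost of the problem.

\subsection{Main Results}

Let $\sQ(d,B,\epsilon)$ be the minimax expected number of queries needed to sample, to TV accuracy $\epsilon$, from targets~\eqref{eq:target} with
\begin{equation}\label{eq:class}
K=2,\qquad \kappa\le B,\qquad \sqrt L\,D\le e^B,\qquad \wmin\ge e^{-B}.
\end{equation}
Corollary~\ref{cor:lower} and Theorem~\ref{th:upper} show that for fixed $\epsilon\in(0,1)$, large $d$ and $B\ge C\log^2d$,
\begin{equation}\label{eq:main}
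c\,(1-\epsilon)\sqrt{\frac{d}{\log d}}\;\le\;\sQ(d,B,\epsilon)\;\le\;C\,(B+\epsilon^{-1})^C\sqrt d .
\end{equation}
Here and below, $c$ and $C$ denote positive universal constants that may change between occurrences. In particular, $\sQ(d,B,\epsilon)=\widetilde\Theta(\sqrt d)$ if $B$ is also polylogarithmic in $d$.

The lower bound is our main contribution, and we point out three of its features. First, it holds for exact mixtures, exact oracles and unlimited computation, even if the oracle also returns Hessians. Together with~\cite{CCLZ}, it shows that two translates are polynomially harder to sample than one. Second, it identifies where the queries must go. Call $d/\|x\|^2$ the inverse temperature of a point $x$, since this quantity is close to $\beta$ when $x\sim N(0,\beta^{-1}I_d)$. Theorem~\ref{th:ladder} gives a random, nearly Gaussian input on which an accurate sampler is likely to query any given interval of inverse temperatures in $[1/9,1/4]$ of relative length $C\sqrt{\log d/d}$, unless it makes more than $d^{10}$ queries. This is the spacing found in~\cite{Zhou} for simulated tempering. Third, every hard target is within TV distance $d^{-10}$ of a strongly log-concave distribution. The whole cost is caused by a component that almost never needs to be sampled.

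To our knowledge, no lower bound polynomial in $d$ was known for all algorithms on~\eqref{eq:target} with polylogarithmic $\kappa$. For one component with bounded condition number, the known bounds are $\Omega(\log d)$~\cite{CDLLN} and $\exp(\Omega(\log^{1/3}d))$~\cite{ZS}. Exponential bounds hold for classes on which tempering fails as well, such as perturbed Gaussian mixtures with unequal variances~\cite{GLR} and general smooth potentials~\cite{HZ}. The result closest in spirit is that of Xun and Price~\cite{XP}, who show that diffusion samplers must search over $\widetilde\Omega(\sqrt d)$ noise levels. Their oracle returns approximate scores of smoothed densities, while ours evaluates the target potential exactly.

The upper bound in~\eqref{eq:main} needs no warm start. For two components, it replaces the factor $d^2$ of~\cite{Zhou} by $\sqrt d$, and the factor $\wmin^{-2}$ by a power of $\log\wmin^{-1}$. In exchange, it is polynomial in $\epsilon^{-1}$ and has a much larger power of $\kappa$. The lower bound extends to any fixed $K\ge2$, but we prove the upper bound only for $K=2$. The lower bound makes no claim about bounded $\kappa$, comparable weights or warm starts.

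\subsection{Proof Overview}

The hard mixtures have a heavy and a light component. Their centers differ by $su$, where $s\asymp\sqrt{\log d}$ and $u$ is a random unit vector. Until an algorithm learns something about $u$, its queries are almost orthogonal to $u$. This is the familiar hidden-direction argument; see, e.g., \cite{GLR,ZS}. We arrange that at such points the mixture potential agrees, up to a tiny error, with a fixed radial convex function $U_0$, except in one spherical shell of thickness $O(s)$. Outside the shell, the algorithm mostly sees the heavy component. Across the shell, the common shape $f$ bends by a distance $s$ in the direction $-u$. This moves the heavy component out of view and puts the light one exactly in its place. The answers on the two sides are therefore alike, binary search is useless, and the algorithm has to try about $\sqrt d/s$ shells.

Two obstacles remain. The first is that the components are translates everywhere, so distant queries see both of them. We make $U_0$ so flat at large radii that it can be approximately deconvolved by the two-point mixing measure. This is why $\kappa$ grows with $\log d$. The second is that an exact oracle could reveal $u$ through the approximation error, however small. We add to $f$ a small multiscale random function with period $su$. Being periodic, it factors out of the mixture, and we show that it hides the error even from queries that are arbitrarily close to each other.

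For the upper bound, observe that the minimizers of $f(x-\mu_j)-\ip{\theta}{x}$, $j=1,2$, differ by exactly $\mu_2-\mu_1$ for every $\theta$. The minimizer favored by the tilt $\theta$ can be followed in from far away with $\widetilde O(\sqrt d)$ gradient steps. We show that if a local sampler gives the components the wrong weights, then the gradient at its output is, with inverse-polynomial probability in $B$, a tilt that favors the neglected component. This reveals $\mu_2-\mu_1$, which we use in a mode-jumping proposal in the spirit of~\cite{TH}.

\subsection{Structure of the Paper}

Section~\ref{sec:mask} proves a general result for hiding small perturbations from an exact oracle. Section~\ref{sec:setup} defines the query complexity and constructs the hard mixtures. The lower bound is proved in Section~\ref{sec:lower} and the upper bound in Section~\ref{sec:upper}. Section~\ref{sec:disc} discusses the assumptions. Two one-dimensional estimates are deferred to the appendix.

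\section{General Results for Masking an Exact Oracle}\label{sec:mask}

Throughout this section, $d$ is large, $2\le s\le\sqrt d$, and $\cU=\{\pm d^{-1/2}\}^d$. We write $\|D^jE(x)\|$ for the operator norm of the $j$-th derivative of $E$ at $x$. We say that $E$ is \emph{$\delta$-small near $x$} if $\|D^jE(y)\|\le\delta$ whenever $0\le j\le3$ and $\|y-x\|\le1$.

\subsection{A Multiscale Family of Bump Functions}

The following lemma is a Whitney-type expansion that uses only polynomially many cubes at each point and scale.

\begin{lemma}\label{lm:bumps}
There are a universal constant $C_1$ and a countable family $(\phi_k)_{k\in\cI}$ of smooth functions, with $\phi_k$ compactly supported in an open cube $\Omega_k$ of diameter at most $1$, such that the following hold. Write $\cI(x)=\{k:x\in\Omega_k\}$.
\begin{enumerate}[label=(\roman*)]
\item For $\xi\in[-1,1]^{\cI}$, the function $H_\xi=\sum_k\xi_k\phi_k$ is $C^2$, can be differentiated twice term by term, and satisfies $\|D^jH_\xi\|\le1/d$ for $j\le2$.
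\item For each $u\in\cU$, there is a bijection $\sigma_u$ of $\cI$ with $\phi_{\sigma_uk}(x)=\phi_k(x-su)$ and $\Omega_{\sigma_uk}=\Omega_k+su$.
\item For each $E\in C^3(\R^d)$, there are numbers $(e_k)_{k\in\cI}$ such that, whenever $E$ is $\delta$-small near $x$,
\[
\sum_{k\in\cI(x)}|e_k|\le d^{C_1}\delta,\qquad D^jE(x)=\sum_{k\in\cI(x)}e_kD^j\phi_k(x)\quad(j\le2).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a smooth $\vartheta:\R\to[0,1]$, compactly supported in $(0,1)$, that equals $1$ on $[\frac1{3(d+1)},1-\frac1{3(d+1)}]$ and has $|\vartheta^{(j)}|\le Cd^j$ for $j\le3$. Let $\alpha$ range over the $d+1$ grids $\Z^d+\frac{i}{d+1}(1,\dots,1)$, $0\le i\le d$, and put $\tilde q_\alpha(x)=\prod_l\vartheta(x_l-\alpha_l)$. Each coordinate of $x$ is within $\frac1{3(d+1)}$ of $\Z+\frac i{d+1}$ for at most one $i$. Some $i$ is therefore avoided by all $d$ coordinates, so $\sum_\alpha\tilde q_\alpha\ge1$. Each $x$ lies in at most $d+1$ of the cubes $\alpha+(0,1)^d$. Hence $q_\alpha=\tilde q_\alpha/\sum_{\alpha'}\tilde q_{\alpha'}$ is a partition of unity with $\|D^jq_\alpha\|\le d^C$ for $j\le3$.

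Let $M$ be a sufficiently large fixed integer power of $d$, and set
\[
\ell_n=sd^{-3/2}(4M)^{-n},\qquad\eta_n=2^{-n}\ell_n^2/M\qquad(n\ge0).
\]
For $k=(n,\alpha,\mathbf i)$, where $\mathbf i$ is a multi-index with $|\mathbf i|\le2$, define
\[
\phi_k(x)=\eta_n\,q_\alpha(x/\ell_n)\,(x/\ell_n-\alpha)^{\mathbf i},\qquad\Omega_k=\ell_n\big(\alpha+(0,1)^d\big).
\]
The set $\cI(x)$ has at most $Cd^3$ indices at each level $n$. The level-$n$ part of $H_\xi$ thus has derivatives of order $j\le2$ bounded by $d^C\eta_n\ell_n^{-j}\le d^C2^{-n}/M$, which gives (i). The vector $su/\ell_n$ has integer entries $\pm d(4M)^n$, so (ii) holds with $\sigma_u(n,\alpha,\mathbf i)=(n,\alpha+su/\ell_n,\mathbf i)$.

For (iii), put $E_0=E$. Let $T_{n,\alpha}$ be the second-order Taylor polynomial of $E_n$ at $\ell_n\alpha$, and define
\[
E_{n+1}(y)=\sum_\alpha q_\alpha(y/\ell_n)\{E_n(y)-T_{n,\alpha}(y)\},\qquad
e_{(n,\alpha,\mathbf i)}=\frac{\ell_n^{|\mathbf i|}\,\partial^{\mathbf i}E_n(\ell_n\alpha)}{\mathbf i!\,\eta_n}.
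\]
Then $E_n-E_{n+1}$ is the sum of $e_k\phi_k$ over level $n$. Suppose $E$ is $\delta$-small near $x$, and let $\mathbb B_n$ be the closed ball about $x$ of radius $2\ell_n\sqrt d\le1$. A level-$n$ cube that meets $\mathbb B_{n+1}$ lies in $\mathbb B_n$. Taylor's theorem, the Leibniz rule and induction give
\begin{equation}\label{eq:residual}
\sup_{\mathbb B_{n+1}}\|D^jE_{n+1}\|\le M\ell_n^{3-j}\sup_{\mathbb B_n}\|D^3E_n\|\le M^{n+1}\ell_n^{3-j}\delta\qquad(j\le3).
\end{equation}
For $j\le2$ the right side tends to zero, which proves the expansion. For $k\in\cI(x)$ at level $0$ we have $|e_k|\le Md^3\delta$. At level $n\ge1$, \eqref{eq:residual} gives $|e_k|\le M^n\ell_{n-1}^3\delta/\eta_n\le M(4M)^32^{-n}\delta$. Summing these bounds completes the proof.
\end{proof}

\subsection{Coupling Two Runs of an Algorithm}

Let $\xi$ have independent coordinates, uniform on $[-1,1]$. For $u\in\cU$, let $\xi^u$ be constant on each orbit of $\sigma_u$, with independent uniform values on different orbits. By Lemma~\ref{lm:bumps}(ii),
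\begin{equation}\label{eq:periodic}
H_{\xi^u}(x-su)=H_{\xi^u}(x)\qquad\text{for all }x.
\end{equation}

\begin{proposition}\label{prop:mask}
Fix $u\in\cU$, $V\in C^2(\R^d)$, $E\in C^3(\R^d)$, $\delta>0$ and an integer $Q$. Call a sequence of queries \emph{safe} if $E$ is $\delta$-small near each of them, and no difference of two of them is within distance $1$ of a nonzero integer multiple of $su$. Consider a randomized algorithm that queries values, gradients and Hessians. Its runs on $V+H_\xi$ and on $V+E+H_{\xi^u}$ can be coupled so that the following holds outside an event of probability at most $Qd^{C_1}\delta$. If the first run makes at most $Q$ queries and these are safe, then the two runs are identical.
\end{proposition}

\begin{proof}
Use the same internal randomness in both runs. At a query $x$, reveal $\xi_k$ in the first run and $\xi^u_k+e_k$ in the second, for all $k\in\cI(x)$. If $E$ is $\delta$-small near $x$, then by Lemma~\ref{lm:bumps}(iii) the oracle's answer is the same function of the revealed numbers in both runs.

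Suppose all numbers revealed so far agree, and that the queries, including the next one $x$, are safe. By safety and Lemma~\ref{lm:bumps}(ii), distinct indices touched by these queries lie in distinct orbits of $\sigma_u$. Given the past, the coordinates of $\xi^u$ at the new indices in $\cI(x)$ are therefore independent and uniform, as are those of $\xi$. The uniform law on $[-1,1]$ is within TV distance $|e_k|/2$ of its shift by $e_k$. So the newly revealed numbers can be made equal except with probability $\sum_{k\in\cI(x)}|e_k|\le d^{C_1}\delta$. Once they differ or safety fails, continue the runs independently. A union bound over the first $Q$ queries proves the claim.
\end{proof}

\section{Theoretical Setup for the Query Bounds}\label{sec:setup}

\subsection{Query Complexity}

\begin{definition}
An algorithm is \emph{$\epsilon$-accurate} on a set of potentials if, for each $U$ in the set, the law of its output is within TV distance $\epsilon$ of $\pi\propto e^{-U}$. We define $\sQ(d,B,\epsilon)$ as the infimum, over algorithms that are $\epsilon$-accurate on all potentials~\eqref{eq:target} satisfying~\eqref{eq:class}, of the worst-case expected number of queries to $(U,\nabla U)$.
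\end{definition}

The algorithm knows $d,L,B$ and $\epsilon$. By rescaling, $\sQ$ does not depend on $L$. We will often use the standard fact that an $m$-strongly log-concave law on $\R^d$ with mode $x^*$ satisfies $\sE\|X-x^*\|^2\le d/m$.

\subsection{Reference Potential}

In the rest of this section and in Section~\ref{sec:lower}, $d$ is sufficiently large and
\[
s=\sqrt{C_*\log d},\qquad\gamma=s^{-4},\qquad b=s^2/4,\qquad t=t(x)=\|x\|/\sqrt d .
\]
The universal constant $C_*\ge40$ is chosen so that
\begin{equation}\label{eq:Cstar}
d^{10+C_1}e^{-s^2/20}+2(d^{10}+1)^2e^{-s^2/80000}\le1/d .
\end{equation}

Take the continuous function that equals $t$ for $t\le4$, equals $\gamma t$ for $t\ge9/\gamma$, and is affine in between. Convolve it with a fixed smooth even probability density supported in $[-1,1]$. The result $g$ satisfies
\[
g(t)=t\ \ (t\le3),\qquad g(t)=\gamma t\ \ (t\ge10/\gamma),\qquad\gamma/2\le g'\le1,\qquad|g''|\le C .
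\]
Define $U_0(x)=d\int_0^{t(x)}g(\tau)\dd\tau$. Then $\nabla U_0(x)=x\,g(t)/t$, and the eigenvalues of $\nabla^2U_0(x)$ are $g'(t)$ and $g(t)/t$. Hence
\begin{equation}\label{eq:U0}
(\gamma/2)I_d\preceq\nabla^2U_0\preceq I_d,\qquad\|D^3U_0\|\le C,\qquad U_0(x)=\|x\|^2/2\ \text{ if }t\le3 .
\end{equation}
The \emph{reference input} is the random potential $U_0+H_\xi$. It is strongly convex and its minimizer has norm at most $1$. It is thus of the form~\eqref{eq:target} with $\mu_1=\mu_2$, $w_1=w_2=1/2$, $L=2$, $m=\gamma/4$ and $D\le1$.

\subsection{Hard Mixtures}

We need three functions of one variable. The first performs the approximate deconvolution. Let $n_s$ be the density of $N(0,s^{-2})$, and put
\begin{equation}\label{eq:A}
A(z)=\int_{-1}^1\frac{n_s(\tau)}{1+e^{z+\mathrm i\tau}}\dd\tau,\qquad\psi(r)=-\log A(\gamma sr-b).
\end{equation}
The properties of $A$, a truncated integral of Mordell type, are collected in Lemma~\ref{lm:A}. They imply that $\psi$ is real, $\psi\ge0$, and $|\psi''|\le C\gamma^2s^2=C\gamma/s^2$.

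Next, fix a smooth compactly supported $\zeta_0$ with $\zeta_0(y)=y+1/4$ on $[-2,2]$ and $|\zeta_0''|\le1/4$. One obtains it by multiplying $y+1/4$ by a sufficiently wide cutoff. Also fix a smooth $\chi_0:\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. For a large universal constant $C_0\ge1$ and a radius $\rho$ with $2\sqrt d\le\rho\le3\sqrt d-3C_0s$, put
\[
\zeta(r)=s^2\zeta_0(r/s),\qquad\chi(y)=\chi_0\big((y-\rho)/(C_0s)\big).
\]

For $u\in\cU$, write $r=\ip xu$ and define
\begin{equation}\label{eq:hard}
F_u(x)=U_0(x)+\psi(r)+\chi(\|x\|)\zeta(r),\qquad
U_u(x)=-\log\big(e^{-F_u(x)}+e^{-b-F_u(x-su)}\big).
\end{equation}
The \emph{hard family} $\mathcal F_d$ consists of the potentials $U_u+H_{\xi^u}$, for all $\rho$, all $u$ and all realizations of $\xi^u$.

\section{Lower Bounds for Arbitrary Samplers}\label{sec:lower}

\subsection{Main Results and Proof Outline}

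\begin{theorem}\label{th:ladder}
There is a universal constant $C$ such that the following holds for all sufficiently large $d$.
\begin{enumerate}[label=(\roman*)]
\item Every member of $\mathcal F_d$ has the form~\eqref{eq:target} with $K=2$, $L=2$, $\kappa\le C\log^2d$, $D^2\le C\log d$ and $d^{-C}\le\wmin\le d^{-10}$.
\item Suppose a randomized algorithm that queries exact values, gradients and Hessians is $\epsilon$-accurate on $\mathcal F_d$. Fix any interval
\[
\mathcal J=\big[\beta,\ (1+C\sqrt{\log d/d})\,\beta\big]\subset[1/9,1/4],
\]
and run the algorithm on the reference input. With probability at least $1-\epsilon-C/\log d$, it either makes more than $d^{10}$ queries or queries a point $x$ with $d/\|x\|^2\in\mathcal J$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lm:valid} below. For (ii), the radii $\|x\|$ with $d/\|x\|^2\in\mathcal J$ form a subinterval of $[2\sqrt d,3\sqrt d]$ of length at least $(C/2)\sqrt{\log d}$. If $C$ is large, we can choose $\rho$ so that this subinterval contains $[\rho-1,\rho+3C_0s+1]$. Let $Q=d^{10}$. Let $\mathcal N$ be the event that the reference run makes at most $Q$ queries and that none has $d/\|x\|^2\in\mathcal J$. We must bound $\sP(\mathcal N)$.

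Draw $u$ uniformly from $\cU$, independently of the reference run. Call a vector $x$ \emph{unaligned} if $|\ip xu|\le s\,t(x)/200$. By Hoeffding's inequality, a fixed vector is unaligned except with probability $2e^{-s^2/80000}$. Let $\mathcal N'\subset\mathcal N$ be the event that, in addition, the queries, their pairwise differences and the output are all unaligned. Then
\[
\sP(\mathcal N\setminus\mathcal N')\le2(Q+1)^2e^{-s^2/80000}.
\]

On $\mathcal N'$, the queries are safe in the sense of Proposition~\ref{prop:mask}, with $V=U_0$, $E=U_u-U_0$ and $\delta=e^{-s^2/20}$. Indeed, the unit ball around each query lies in the set $G_u$ of Lemma~\ref{lm:agree} below. Also, a vector $v$ within distance $1$ of a nonzero integer multiple of $su$ has $|\ip vu|\ge\|v\|/2>0$, so it is not unaligned.

Given $u$, couple the reference run with the run on $U_u+H_{\xi^u}$ as in Proposition~\ref{prop:mask}. On $\mathcal N'$, except with probability $Qd^{C_1}\delta$, the second run has the same unaligned output. This output lies outside
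\begin{equation}\label{eq:Tu}
T_u=\{x:\|x\|\le2\sqrt d,\ \ip xu\le-s/2\}.
\end{equation}
By Lemma~\ref{lm:valid} and $\epsilon$-accuracy, the second run misses $T_u$ with probability at most $\epsilon+C/s^2$. With~\eqref{eq:Cstar}, this gives $\sP(\mathcal N)\le\epsilon+C/s^2+1/d$.
\end{proof}

\begin{corollary}\label{cor:lower}
For fixed $\epsilon\in(0,1)$, all sufficiently large $d$ and $B\ge C\log^2d$,
\[
\sQ(d,B,\epsilon)\ge c\,(1-\epsilon)\sqrt{d/\log d}.
\]
The same bound holds if the oracle also returns Hessians.
\end{corollary}

\begin{proof}
The class~\eqref{eq:class} contains $\mathcal F_d$ and every realization of the reference input. Choose $N$ disjoint intervals $\mathcal J$, with $c\sqrt{d/\log d}\le N\le d^{10}$. In any run, the number of these intervals for which the event in Theorem~\ref{th:ladder}(ii) occurs is at most the number of queries. The expected number of queries on the reference input is therefore at least $(1-\epsilon-C/\log d)N$, and the same is true for some realization of $\xi$.
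\end{proof}

\begin{remark}
Splitting the heavy component into $K-1$ identical ones gives the same lower bound for each fixed $K\ge2$.
\end{remark}

\subsection{Regularity and Mass of the Hard Mixtures}

\begin{lemma}\label{lm:valid}
Each $U_u+H_{\xi^u}$ has the form~\eqref{eq:target} with $K=2$, $L=2$, $m=\gamma/4$, $D\le s+1$ and $w_2/w_1=e^{-b}$. The corresponding distribution gives mass at least $1-C/s^2$ to the set $T_u$ in~\eqref{eq:Tu}.
\end{lemma}

\begin{proof}
Let $F=F_u+H_{\xi^u}$. By the periodicity~\eqref{eq:periodic},
\[
U_u(x)+H_{\xi^u}(x)=-\log\big(e^{-F(x)}+e^{-b}e^{-F(x-su)}\big).
\]
We have $|\zeta|\le Cs^2$, $|\zeta'|\le Cs$, $|\zeta''|\le1/4$, and $|\chi^{(j)}|\le C(C_0s)^{-j}$ for $j=1,2$. Also $\|x\|\ge s$ wherever $\chi'(\|x\|)\ne0$. So the Hessian of $\chi(\|x\|)\zeta(r)$ has norm at most $1/4+C/C_0$, and we fix $C_0$ to make this at most $1/2$. This term is supported in $\{t\le3\}$, where $\nabla^2U_0=I_d$. Together with~\eqref{eq:U0}, $|\psi''|\le C\gamma/s^2$ and $\|\nabla^2H_{\xi^u}\|\le1/d$, this gives $(\gamma/4)I_d\preceq\nabla^2F\preceq2I_d$.

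Next, $\nabla F_u(-su)=\psi'(-s)u$. By Lemma~\ref{lm:A}(ii) and Cauchy's estimate, $|\psi'(-s)|\le Ce^{-b}$. Hence $\|\nabla F(-su)\|\le2/d\le\gamma/4$, and the minimizer $x^*$ of $F$ is within distance $1$ of $-su$. The first claim follows with $f=F(\cdot+x^*)-F(x^*)$, $\mu_1=x^*$ and $\mu_2=x^*+su$.

Since $w_2\le e^{-b}$ and $|H_{\xi^u}|\le1$, it suffices to prove the second claim for the density $p_u\propto e^{-F_u}$. Let $\mathbb B=\{\|x\|\le2\sqrt d\}$. By convexity, $U_0(x)\ge2d+2\sqrt d(\|x\|-2\sqrt d)$. Polar coordinates and Stirling's formula then give $\int_{\mathbb B^c}e^{-U_0}\le e^{-cd}(2\pi)^{d/2}$. We have $F_u\ge U_0-Cs^2$ everywhere, and $F_u\le\|x\|^2/2+Cs^2$ on $\mathbb B\cap\{r\le0\}$. Therefore $p_u(\mathbb B^c)\le Ce^{Cs^2-cd}$.

On $\mathbb B$, the function $F_u$ equals $\|x\|^2/2+\psi(r)+\zeta(r)$. Consider the law with this potential on all of $\R^d$. Under it, the component of $x$ orthogonal to $u$ is standard Gaussian, and $r$ is $\frac12$-strongly log-concave with mode within $1$ of $-s$. Chebyshev's inequality shows that this law gives mass at least $1-C/s^2$ to $T_u\subset\mathbb B$. The same bound then holds for $p_u$ conditioned on $\mathbb B$.
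\end{proof}

\subsection{Agreement with the Reference Potential}

\begin{lemma}\label{lm:agree}
Let $E=U_u-U_0$. On the open set
\[
G_u=\big\{x:\ |r|<s(1+t)/100,\ \ \|x\|\notin[\rho,\rho+3C_0s]\big\},
\]
we have $\|D^jE\|\le e^{-s^2/20}$ for $0\le j\le3$.
\end{lemma}

\begin{proof}
Call a function negligible at $x$ if it and its first three derivatives are $O(e^{-0.08s^2})$ there. It suffices to show that $e^{-E}-1$ is negligible on $G_u$. Put $z=\gamma sr-b$, so that $e^{-\psi(r)}=A(z)$ and $e^{-\psi(r-s)}=A(z-s^{-2})$. If $x\in G_u$ and $t\le11/\gamma$, then $z\le0.12s^2-b=-0.13s^2$. At such points, Lemma~\ref{lm:A}(ii) and Cauchy's estimates show that $A(z)-1$ and $A(z-s^{-2})-1$ are negligible.

\emph{Case 1: $\|x\|<\rho$.} Here $t\le3$ and $|r|\le s/25$. At both $x$ and $x-su$, the function $U_0$ is quadratic, $\chi=1$, and $\zeta$ is affine. Hence
\begin{align*}
F_u(x)&=U_0(x)+\psi(r)+sr+s^2/4,\\
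b+F_u(x-su)&=\frac{s^2}4+\Big(U_0(x)-sr+\frac{s^2}2\Big)+\psi(r-s)+\Big(s(r-s)+\frac{s^2}4\Big)=U_0(x)+\psi(r-s).
\end{align*}
Thus $e^{-E}=A(z)e^{-sr-s^2/4}+A(z-s^{-2})$. The first term is negligible because $sr+s^2/4\ge0.21s^2$.

In the remaining cases $\|x\|>\rho+3C_0s$, so $\chi$ vanishes at both $\|x\|$ and $\|x-su\|$. Therefore
\begin{equation}\label{eq:outside}
e^{-E}=A(z)+A(z-s^{-2})\,e^{W(x)-b},\qquad W(x)=U_0(x)-U_0(x-su).
\end{equation}

\emph{Case 2: $\|x\|>\rho+3C_0s$ and $t\le11/\gamma$.} Now $t\ge2$ and $g(t)\le11$. By convexity,
\[
W(x)\le s\ip{\nabla U_0(x)}{u}=sr\,\frac{g(t)}t\le11s^2\,\frac{1+t}{100\,t}\le0.165s^2 .
\]
So $W-b\le-0.085s^2$. By~\eqref{eq:U0}, the first three derivatives of $W$ are $O(s)$. The second term in~\eqref{eq:outside} is therefore negligible.

\emph{Case 3: $t>11/\gamma$.} Near both $x$ and $x-su$, the function $U_0$ equals $\gamma\|\cdot\|^2/2$ plus the same constant. Hence $W-b=z-s^{-2}/2$. The claim follows from~\eqref{eq:outside}, Lemma~\ref{lm:A}(iii) and Cauchy's estimates.
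\end{proof}

\section{A Matching Upper Bound for Two Components}\label{sec:upper}

\subsection{Main Result and Proof Outline}

\begin{theorem}\label{th:upper}
For all $d\ge2$, $B\ge1$ and $\epsilon\in(0,1)$,
\[
\sQ(d,B,\epsilon)\le C\,(B+\log d+\epsilon^{-1})^C\sqrt d .
\]
\end{theorem}

We rescale so that $L=1$ and replace $B$ by a large constant multiple of $B+\log d+\epsilon^{-1}$. It then suffices to reach TV error $O(1/B)$ with $B^{O(1)}\sqrt d$ expected queries, where $B$ is large, $d\le e^B$, and $f$ is $B^{-1}$-strongly convex. We make no attempt to optimize the exponents.

Let $p\propto e^{-f}$, $p_j=p(\cdot-\mu_j)$, $\omega_j=w_jp_j/\pi$ and $R=\|\mu_1-\mu_2\|\le2e^B$. Throughout, $\{i,j\}=\{1,2\}$ and $\delta=e^{-6B}$. Direct differentiation shows that $\omega_i$ and $\log(\omega_i/\omega_j)$ are $R$-Lipschitz, and that
\begin{equation}\label{eq:basic}
\|\nabla U(x)-\nabla f(x-\mu_j)\|\le R\,\omega_i(x),\qquad(B^{-1}-R^2\omega_1\omega_2)I_d\preceq\nabla^2U\preceq I_d .
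\end{equation}
Strong convexity gives
\begin{equation}\label{eq:odds}
\frac{\omega_i}{\omega_j}(y+\mu_j)\le\frac1{w_j}\exp\Big(-\ip{\nabla f(y)}{\mu_j-\mu_i}-\frac{R^2}{2B}\Big).
\end{equation}
By smoothness and Pinsker's inequality, the TV distance between $p$ and $p(\cdot-v)$ is at most $\|v\|/2$.

We use Theorem~5.1 of Altschuler and Chewi~\cite{AC}: given its mode, a strongly log-concave density with condition number $\kappa'$ can be sampled to TV error $\epsilon'$ with $\kappa'\sqrt d\,\log^{O(1)}(\kappa'd/\epsilon')$ value and gradient queries. An approximate mode found by gradient descent is enough. Indeed, if the potential $V$ is $m'$-strongly convex, subtracting $\ip{\nabla V(x_0)}{\cdot}$ makes $x_0$ the exact mode. By the log-Sobolev and Pinsker inequalities, this changes the law by at most $\|\nabla V(x_0)\|/\sqrt{m'}$ in TV distance.

\begin{proof}[Proof of Theorem~\ref{th:upper}]
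Draw $Z\sim N(0,B^2I_d)$. With probability at least $1-1/B$ we have $|\ip Z{\mu_2-\mu_1}|\ge R$; assume this. Let $\hat\mu_1,\hat\mu_2$ be the outputs of $\Track(0,0,\pm Z)$, defined in Section~\ref{sec:track}. By Lemma~\ref{lm:track}(i), $\|\hat\mu_1-\hat\mu_2\|\le2\delta+2BR$. If $R\ge B^2$, then Lemma~\ref{lm:track}(ii) applies with $\sigma\le6Be^{2B-B^3/2}\le\delta$. After relabeling, it gives $\|\hat\mu_j-\mu_j\|\le2\delta$ for $j=1,2$.

If $\|\hat\mu_1-\hat\mu_2\|>3B^3$, it follows that $R\ge B^2$ and the estimates are accurate, and we apply Lemma~\ref{lm:far}. Otherwise $R\le4B^3$, and we apply Lemma~\ref{lm:near}.
\end{proof}

\subsection{Following a Tilted Minimizer}\label{sec:track}

Let $y(\theta)=(\nabla f)^{-1}(\theta)$. This map is $B$-Lipschitz and $y(0)=0$. The procedure $\Track(x,\theta,Z)$ uses
\[
t_0=4Be^B,\qquad\lambda=\frac1{B(1+B\|Z\|)},\qquad t_k=(1-\lambda)^kt_0 .
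\]
Starting from $x$, it first repeats the update $x\leftarrow x-\nabla U(x)+\theta+t_0Z$ for $\lceil B\log(2Be^B+Bt_0\|Z\|)\rceil$ steps and calls the result $x_0$. It then iterates
\[
x_{k+1}=x_k-\nabla U(x_k)+\theta+t_kZ
\]
and returns the first $x_k$ with $t_k\le\delta$. For $Z\sim N(0,B^2I_d)$, the expected number of queries is $B^{O(1)}\sqrt d$.

\begin{lemma}\label{lm:track}
Suppose that $(x,\theta)=(0,0)$ or that $\theta=\nabla U(x)$. Let $x'=\Track(x,\theta,Z)$ and $\mu=\mu_j-\mu_i$.
\begin{enumerate}[label=(\roman*)]
\item We always have $\|x'-y(\theta)-\mu_j\|\le\delta+BR$.
\item Let $\sigma=3BRw_j^{-1}\exp(-\ip\theta\mu-R^2/(2B))$. If $\ip Z\mu\ge R$ and $R\sigma\le1$, then $\|x'-y(\theta)-\mu_j\|\le\delta+\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $x_k^*=y(\theta+t_kZ)+\mu_j$ and $\Delta_k=\|x_k-x_k^*\|$. In both cases $\|x-y(\theta)-\mu_j\|\le2Be^B$, by~\eqref{eq:basic} in the second case. The map $y\mapsto y-\nabla f(y)$ is a $(1-1/B)$-contraction, so by~\eqref{eq:basic} the first phase ends with $\Delta_0\le1+BR\le t_0$. In the second phase,
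\begin{equation}\label{eq:rec}
\Delta_{k+1}\le(1-1/B)\Delta_k+R\,\omega_i(x_k)+B\|Z\|\lambda t_k .
\end{equation}
Note that $1-1/B+B\|Z\|\lambda=1-\lambda$. Using $\omega_i\le1$, induction gives $\Delta_k\le t_k+BR$, which is (i).

For (ii), suppose $\Delta_k\le t_k+\sigma$. By~\eqref{eq:odds} at $x_k^*$ and the Lipschitz bound on $\log(\omega_i/\omega_j)$,
\[
R\,\omega_i(x_k)\le\frac R{w_j}\exp\Big(-\ip\theta\mu-t_kR-\frac{R^2}{2B}+R(t_k+\sigma)\Big)\le\frac\sigma B .
\]
Then~\eqref{eq:rec} gives $\Delta_{k+1}\le t_{k+1}+\sigma$, and (ii) follows by induction.
\end{proof}

\subsection{Distant Components}

When the centers are far apart, we can evaluate a strongly convex approximation of $f$.

\begin{lemma}\label{lm:far}
Suppose $R\ge B^2$ and we know points with $\|\hat\mu_j-\mu_j\|\le2\delta$ for $j=1,2$. Then $\pi$ can be sampled to TV error $O(1/B)$ with $B^{O(1)}\sqrt d$ queries.
\end{lemma}

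\begin{proof}
By~\eqref{eq:odds}, each $y$ has some $j$ with $\omega_j(y+\mu_j)\ge1-\delta$, and at $y=0$ this holds for both $j$. Up to the additive constant, $U(y+\mu_j)=f(y)-\log w_j+\log\omega_j(y+\mu_j)$. Define $V_j(y)=U(y+\hat\mu_j)-U(\hat\mu_j)$. For $\|y\|\le2e^B$, the gradient of $U$ is $O(e^B)$ near $y+\mu_j$, so
\begin{equation}\label{eq:Vj}
V_j(y)=f(y)+\log\omega_j(y+\mu_j)+O(e^{-5B}).
\end{equation}
Let $\tau=e^{-4B}$. Fix a smooth convex $S$ with $S(z)=\max\{z,0\}$ for $|z|\ge1$, and put $\hat f=V_2+\tau S((V_1-V_2)/\tau)$. On the ball $\|y\|\le2e^B$ we have $\hat f=f+O(\tau)$, and
\[
\nabla^2\hat f=S'\,\nabla^2V_1+(1-S')\,\nabla^2V_2+\tau^{-1}S''\,(\nabla V_1-\nabla V_2)^{\otimes2}.
\]
The coefficient of $\nabla^2V_j$ is nonzero only if $V_j\ge V_i-\tau$. In that case~\eqref{eq:Vj} gives $\omega_i(y+\hat\mu_j)\le C\tau$. Then~\eqref{eq:basic} gives $(2B)^{-1}I_d\preceq\nabla^2V_j\preceq I_d$ and $\|\nabla V_j-\nabla f\|\le CR\tau$. The last term in the Hessian is thus positive semidefinite with norm at most $CR^2\tau\le1$. So $(2B)^{-1}I_d\preceq\nabla^2\hat f\preceq2I_d$ on the ball.

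To extend $\hat f$, take a smooth $S_1$ that vanishes on $[0,1/2]$, with $0\le S_1''\le1$ and $S_1''=1$ on $[3/4,\infty)$. Put
\[
\tilde f(y)=\chi_0(e^{-B}\|y\|)\hat f(y)+C_2e^{2B}S_1(e^{-B}\|y\|).
\]
The Hessian of the first term is $O(1)$. That of the second lies between $0$ and $C_2I_d$, and is at least $(C_2/4)I_d$ for $\|y\|\ge e^B$. For a large constant $C_2$, the function $\tilde f$ is therefore $(2B)^{-1}$-strongly convex and $O(1)$-smooth on $\R^d$. It equals $f+O(\tau)$ for $\|y\|\le e^B/2$, and its minimizer has norm at most $1$. The laws with potentials $f$ and $\tilde f$ both have second moment $O(Bd)$, so they give mass $O(Be^{-B})$ to $\{\|y\|>e^B/2\}$. They are thus within TV distance $O(1/B)$.

A query to $\tilde f$ costs two queries to $U$. Sample $Y$ from $e^{-\tilde f}$ using~\cite{AC}, choose $j$ with probability proportional to $e^{-U(\hat\mu_j)}$, and output $Y+\hat\mu_j$. These probabilities equal $w_j+O(e^{-5B})$, which completes the proof.
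\end{proof}

\subsection{Nearby Components}

Now suppose $R\le4B^3$, and let $h=1/(32B^6)$. Let $P$ be the kernel of the proximal sampler~\cite{LST,CCSW}. From $x$ it draws $y\sim N(x,hI_d)$, and then it draws $x'$ from the density proportional to $\exp(-U(x')-\|x'-y\|^2/(2h))$. By~\eqref{eq:basic}, this density is strongly log-concave with condition number at most $3$. We first analyze the exact kernel.

For a probability density $\nu$, define
\[
a_j(\nu)=\int\omega_j\nu,\qquad J(\nu)=\sum_{j=1}^2\|\omega_j\nu-a_j(\nu)p_j\|_{L^1}.
\]
The functional $J$ is convex and bounds the $L^1$ distance from $\nu$ to $a_1p_1+a_2p_2$. The next lemma combines the usual entropy decomposition for mixtures (see, e.g., \cite{CM}) with time averaging as in~\cite{BCESZ}.

\begin{lemma}\label{lm:average}
There are integers $n_0,N=B^{O(1)}$ with the following property. Let $P'$ be any kernel that preserves $\pi$. Start from a law $\nu_0$ with $\KL(\nu_0\|\pi)\le e^{3B}$, and run $\bar P=\frac12P+\frac14\mathrm{Id}+\frac14P'$ for a number of steps uniform on $\{n_0,\dots,n_0+N-1\}$. The resulting law $\nu$ satisfies
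\[
\KL(\nu\|\pi)\le B+1,\qquad J(\nu)+\|\nu P'-\nu\|_{L^1}\le B^{-23}.
\]
\end{lemma}

\begin{proof}
For any density $\nu$, put $\nu^j=\omega_j\nu/a_j$ and $I(\nu)=\sum_ja_j\KL(\nu^j\|p_j)$. The chain rule gives $\KL(\nu\|\pi)=\KL(a\|w)+I(\nu)$, and $0\le\KL(a\|w)\le B$. Since $p_j$ is $B^{-1}$-strongly log-concave, convolving $\nu^j$ and $p_j$ with $N(0,hI_d)$ divides their KL divergence by at least $1+h/B$. This is the forward step in the proof of Theorem~3 of~\cite{CCSW}. By the chain rule and data processing,
\[
\KL(\nu P\|\pi)\le\KL(\nu\|\pi)-\lambda_0I(\nu),\qquad\lambda_0=h/(B+h).
\]
For $\nu'=(\nu+\nu P')/2$, we have the identity
\[
\KL(\nu\|\pi)+\KL(\nu P'\|\pi)=2\KL(\nu'\|\pi)+\KL(\nu\|\nu')+\KL(\nu P'\|\nu').
\]
Pinsker's inequality, data processing and convexity now yield
\begin{equation}\label{eq:dissipate}
\KL(\nu\bar P\|\pi)\le\KL(\nu\|\pi)-\tfrac12\lambda_0I(\nu)-\tfrac1{16}\|\nu P'-\nu\|_{L^1}^2 .
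\end{equation}
Since $I(\nu)\ge\KL(\nu\|\pi)-B$, the divergence is at most $B+1$ after $n_0=\lceil6B/\lambda_0\rceil$ steps. Over the next $N$ steps, the decrements in~\eqref{eq:dissipate} sum to at most $B+1$. Pinsker's inequality gives $J^2\le2I$. The claim follows by convexity if $N$ is a sufficiently large power of $B$.
\end{proof}

\begin{lemma}\label{lm:near}
If $R\le4B^3$, then $\pi$ can be sampled to TV error $O(1/B)$ with $B^{O(1)}\sqrt d$ expected queries.
\end{lemma}

\begin{proof}
We have $\KL(N(0,I_d)\|\pi)\le B+e^{2B}/2+(d/2)\log B\le e^{3B}$. Let $\bar\nu$ be the law produced by Lemma~\ref{lm:average} from $N(0,I_d)$ with $P'=\mathrm{Id}$. The algorithm has two steps.
\begin{enumerate}
\item For $l=1,\dots,n$, where $n=\lceil B^{17}\rceil$, draw $X_l\sim\bar\nu$ and $Z_l\sim N(0,B^2I_d)$ independently. Set $v_l=\Track(X_l,\nabla U(X_l),Z_l)-X_l$.
\item Let $P'$ be the Metropolis kernel for $\pi$ whose increment is uniform on the list $\pm v_1,\dots,\pm v_n$. Apply Lemma~\ref{lm:average} with this $P'$, starting from a fresh draw from $\bar\nu$. Output the result.
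\end{enumerate}

\emph{When the weights are already correct.} Write $\bar a_j=a_j(\bar\nu)$. If $|\bar a_2-w_2|\le1/B$, then $\bar\nu$ is within TV distance $2/B$ of $\pi$. So is the output, because $\bar P$ preserves $\pi$. Assume from now on that $|\bar a_2-w_2|>1/B$.

Label the components so that $w_2\le w_1$, and define the overlap $o=\int\omega_1p_2$. Then
\begin{equation}\label{eq:overlap}
\int\omega_2p_1=\frac{w_2}{w_1}\,o\le o,\qquad\int\min\{p_1,p_2\}\le2o .
\end{equation}
Approximating $\int\omega_1\omega_2\bar\nu$ by $\bar a_1\int\omega_2p_1$ and by $\bar a_2\int\omega_1p_2$ gives $o\,|\bar a_2-w_2|/w_1\le J(\bar\nu)$. Hence $o\le B^{-22}$.

\emph{Step 1 finds the displacement.} Choose $i$ with $\bar a_i>w_i+1/B$. Then $\bar a_i\ge1/B$ and $w_j\ge1/B$. Let $\mu=\mu_j-\mu_i$ and $\Gamma=10\log B$, and consider the set of $x$ such that
\[
\ip{\nabla f(x-\mu_i)}\mu\ge\Gamma\qquad\text{and}\qquad\omega_j(x)\le B^{-7}.
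\]
By~\eqref{eq:overlap}, Lemma~\ref{lm:tail} and Markov's inequality, this set has $p_i$-measure at least $B^{-14}-B^{-15}$. Its $\bar\nu$-measure is therefore at least $B^{-1}(B^{-14}-B^{-15})-B^{-23}\ge B^{-16}$.

Suppose $X_l$ lies in this set, and let $\theta=\nabla U(X_l)$. By~\eqref{eq:basic}, $\|\theta-\nabla f(X_l-\mu_i)\|\le4B^{-4}$. Hence $\ip\theta\mu\ge\Gamma-1$ and $\|y(\theta)-(X_l-\mu_i)\|\le4B^{-3}$. In Lemma~\ref{lm:track}(ii) we then have $\sigma\le CB^{-5}$, so $R\sigma\le1$. With probability at least $1/3$ we also have $\ip{Z_l}\mu\ge R$, and in that case $\|v_l-\mu\|\le1$. So, except with probability $e^{-B/3}$, the list in Step~2 contains a vector $v$ with $\|v-(\mu_1-\mu_2)\|\le1$. Condition on such a list.

\emph{Step 2 corrects the weights.} Since $w_1\ge w_2$,
\[
p_2(x)\min\Big\{1,\frac{\pi(x+v)}{\pi(x)}\Big\}\ge\omega_2(x)\min\{p_2(x),p_1(x+v)\}.
\]
The last minimum has integral at least $1/2$. By~\eqref{eq:overlap},
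\[
\int\omega_1\,(p_2P')\ge\frac1{2n}\int\omega_1(x+v)\,\omega_2(x)\min\{p_2(x),p_1(x+v)\}\dd x\ge\frac{1/2-2o}{2n}.
\]
As $\int\omega_1p_2=o\le B^{-22}$, we obtain $\|p_2P'-p_2\|_{L^1}\ge1/(16n)$.

Let $\nu$ be the output law, $a_j=a_j(\nu)$ and $\hat\nu=a_1p_1+a_2p_2$. Lemma~\ref{lm:average} gives $\|\hat\nu-\nu\|_{L^1}\le B^{-23}$ and $\|\hat\nu P'-\hat\nu\|_{L^1}\le3B^{-23}$. On the other hand, $\hat\nu-\pi=(a_2-w_2)(p_2-\pi)/w_1$, so
\[
\hat\nu P'-\hat\nu=\frac{a_2-w_2}{w_1}\,(p_2P'-p_2).
\]
It follows that $|a_2-w_2|\le48nB^{-23}\le1/B$. Thus $\nu$ is within TV distance $2/B$ of $\pi$.

\emph{Implementation.} The algorithm calls $P$, $P'$ and $\Track$ at most $B^{O(1)}$ times. In the exact chains, every iterate has KL divergence at most $e^{3B}$ from $\pi$. Since $\log\int e^{\|x\|^2/(8B)}\pi\le e^{O(B)}$, the Donsker--Varadhan inequality bounds its second moment by $e^{O(B)}$. So in each call to $P$ we have $\|\nabla U(y)\|\le e^{O(B)}$, except with probability $e^{-B}$. Then $O(B)$ steps of gradient descent from $y$, followed by the sampler of~\cite{AC}, implement the call to TV error $e^{-B}$ with $B^{O(1)}\sqrt d$ queries. By coupling with the exact chains, the total implementation error is at most $B^{O(1)}e^{-B}$.
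\end{proof}

\section{Discussion}\label{sec:disc}

For the class~\eqref{eq:class} with $B$ polylogarithmic and at least $C\log^2d$, the length of the temperature ladder gives the right order of the query complexity, up to logarithms. The upper bound for nearby components has a similar structure. Apart from calls to a log-concave sampler, its only cost of order $\sqrt d$ comes from the geometric sequence of tilts $t_k$, which takes the place of the sequence of temperatures.

Both special features of the hard family are used in Lemma~\ref{lm:agree}. The small weight keeps the light component hidden at intermediate radii, and the growing condition number allows the deconvolution at large radii. The lower bound also uses the absence of a warm start, since one sample from the heavy component would reveal $u$. In particular, it does not show that the factor $d^2$ in the mixing time of simulated tempering is sharp.

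The upper bound relies on the fact that each of two centers is favored by some linear tilt. With more components, a center may lie in the convex hull of the others, and the argument no longer applies. Our results leave open whether $\sqrt d$ queries, up to factors polynomial in $K$ and $B$, suffice for general $K$, and whether the dependence on $\epsilon^{-1}$ in Theorem~\ref{th:upper} can be made polylogarithmic.

\appendix

\section{Auxiliary Results}

\subsection{Approximate Deconvolution of a Gaussian Density}

\begin{lemma}\label{lm:A}
For large $s$, the function $A$ in~\eqref{eq:A} is analytic on a neighborhood of the strip $|\mathrm{Im}\,z|\le1/2$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For real $z$, we have $0<A(z)\le1$ and $|(\log A)''(z)|\le C$.
\item On the strip, $|A(z)-1|\le e^{\mathrm{Re}\,z}+2e^{-s^2/2}$.
\item On the strip, $|A(z)+e^{z-s^{-2}/2}A(z-s^{-2})-1|\le Ce^{-s^2/2}$.
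\end{enumerate}
\end{lemma}

\begin{proof}
If $|\mathrm{Im}\,w|<\pi/2$, then $\mathrm{Re}\,e^w>0$, so
\begin{equation}\label{eq:denominator}
|1+e^w|\ge\max\{1,|e^w|\}.
\end{equation}
This applies to $w=z+\mathrm i\tau$ for $|\tau|\le1$, and gives analyticity and $|A|\le1$. Since $\int_{-1}^1n_s\ge1-2e^{-s^2/2}$, it also gives (ii).

By symmetry, $A$ is real on $\R$. By~\eqref{eq:denominator},
\[
\Big|\frac{1+e^z}{1+e^{z+\mathrm i\tau}}-1\Big|\le|1-e^{\mathrm i\tau}|\le|\tau| .
\]
So $|(1+e^z)A(z)-1|\le s^{-1}+2e^{-s^2/2}\le1/2$ on the strip. Thus $A>0$ on $\R$, and $\log A(z)+\log(1+e^z)$ extends to a bounded analytic function on the strip. Cauchy's estimate gives (i).

For (iii), put $v=s^{-2}$ and substitute $\tau'=\tau+\mathrm iv$. Then $z-v+\mathrm i\tau=z+\mathrm i\tau'$ and $n_s(\tau)=n_s(\tau')e^{\mathrm i\tau'+v/2}$, so
\[
e^{z-v/2}A(z-v)=\int_{-1+\mathrm iv}^{1+\mathrm iv}\frac{e^{z+\mathrm i\tau'}}{1+e^{z+\mathrm i\tau'}}\,n_s(\tau')\dd\tau' .
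\]
Move the contour to $[-1,1]$. By~\eqref{eq:denominator}, the fraction is analytic and bounded by $1$ on the rectangle between the two contours. The two vertical sides therefore contribute $O(vs\,e^{-s^2/2})$. The integral over $[-1,1]$ and $A(z)$ add up to $\int_{-1}^1n_s=1+O(e^{-s^2/2})$.
\end{proof}

\subsection{Small Overlap Implies Large Gradients}

\begin{lemma}\label{lm:tail}
Let $p\propto e^{-f}$, where $f$ is strongly convex and $1$-smooth. Let $\mu\in\R^d$ and $\Gamma\ge1$, and put $G=\{y:\ip{\nabla f(y)}\mu\ge\Gamma\}$. If $\int\min\{p,p(\cdot-\mu)\}\le e^{-\Gamma}/2$, then
\[
p(G)\ge\frac{e^{-\Gamma}}{9(1+\|\mu\|)} .
\]
\end{lemma}

\begin{proof}
The hypothesis forces $\mu\ne0$. For $y\notin G$, convexity gives $p(y-\mu)\le e^\Gamma p(y)$. Hence $\int_{G^c}p(y-\mu)\dd y\le1/2$, that is, $p(G-\mu)\ge1/2$.

Each line parallel to $\mu$ contains a unique point $y_0$ with $\ip{\nabla f(y_0)}\mu=\Gamma$. Put $q(z)=p(y_0+z\mu)$. On this line, $G$ is $\{z\ge0\}$ and $G-\mu$ is $\{z\ge-1\}$. Convexity and smoothness give
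\[
q(0)\,e^{-\Gamma z-\|\mu\|^2z^2/2}\le q(z)\le q(0)\,e^{-\Gamma z}.
\]
Thus $\int_{-1}^\infty q\le q(0)e^\Gamma/\Gamma$ and $\int_0^\infty q\ge q(0)e^{-3/2}/(\Gamma+\|\mu\|)$. Integrating over all such lines gives
\[
p(G)\ge\frac{e^{-3/2}e^{-\Gamma}}{1+\|\mu\|}\,p(G-\mu),
\]
and the claim follows because $2e^{3/2}<9$.
\end{proof}

\end{document}
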